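# On the implications between weights in the semistrict G-preinvexity inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Wu deduced semistrict G-preinvexity from its defining inequality at a single weight α, assuming continuity. We study what remains when G∘f is only assumed to be bounded above on segments. For functions on ℝⁿ with η(x, y) = x − y, the weight α implies the weight 1/2 if and only if α is a root of an integer polynomial with leading coefficient 2. In the same setting, we find all weights implied by such an α, by a transcendental α, and by any set T for which the ring generated by 1/α and 1/(1 − α), α ∈ T, contains 1. On invex sets, under Condition C and the same boundedness assumption, a set T of weights always implies semistrict G-preinvexity if and only if inf T = 0 and this ring is ℝ.

*MSC:* 90C26; 26A51; 39B62

*Keywords:* Semistrictly G-preinvex functions; t-convex functions; Kuhn's theorem; Algebraic integers

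## 1. Introduction

Many criteria for convexity and generalized convexity test an inequality at one intermediate point of each segment. For ordinary convexity, the strength of such a test is well understood. Kuhn [7] proved that the weights for which a real function on an interval satisfies the convexity inequality form either the empty set or the intersection of (0, 1) with a subfield of ℝ. In particular, every weight implies the weight 1/2 (see also [2]). By the theorem of Bernstein and Doetsch [1], one weight implies all weights if the function is locally bounded above. Analogous questions under the side condition x < y were considered in [6,8].

The semistrict inequality has the side condition f(x) ≠ f(y). Yang and Li [14] gave intermediate-point criteria for semistrict preinvexity using two weights α and 1 − α. Luo and Wu [9] reduced these to one weight and extended them to G-preinvexity. Their criteria for semistrict G-preinvexity assume that f is G-preinvex or continuous, and they note that lower semicontinuity suffices when G(t) = t. The class was studied further in [11,12]. To our knowledge, no counterpart of Kuhn's theorem has been given for the semistrict inequality.

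In this paper, we give such a counterpart for functions with G∘f bounded above on segments. Subfields are replaced by subrings, and the answer depends on the arithmetic of the weight. For example, on ℝⁿ with η(x, y) = x − y, the weights (√5 − 1)/2 and 1/√2 each imply 1/2, whereas 1/3 and 1/√3 do not. We also determine which sets of weights can take the place of continuity in the semistrict conclusion of [9, Theorem 3]. No countable set can.

Section 2 contains the definitions and three examples. The main results are stated in Section 3 and proved in the Appendix. Section 4 lists the questions left open.

## 2. Preliminaries

**Definition 1** ([13]). A set K ⊆ ℝⁿ is *invex* with respect to η if y + λη(x, y) ∈ K for all x, y ∈ K and λ ∈ [0, 1].

**Condition C** ([10]). For all x, y ∈ K and λ ∈ [0, 1],

$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

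Throughout, K is invex, f : K → ℝ, and G is continuous and strictly increasing on an interval containing f(K).

**Definition 2.** The *weight set* S(f) consists of those λ ∈ (0, 1) such that, for all x, y ∈ K with f(x) ≠ f(y),

$$f(y+\lambda\eta(x,y))<G^{-1}\big(\lambda G(f(x))+(1-\lambda)G(f(y))\big).\tag{1}$$

Thus f is *semistrictly G-preinvex* in the sense of [9], for the given G and η, when S(f) = (0, 1). If η(x, y) = x − y, then S(f) is symmetric under λ ↦ 1 − λ.

**Condition B.** For all x, y ∈ K, the function G∘f is bounded above on {y + λη(x, y) : 0 ≤ λ ≤ 1}.

Condition B holds, for instance, if f is upper semicontinuous or G-preinvex, or if f takes finitely many values.

**Definition 3.** A subring of ℝ is *not* required to contain 1. For a nonempty T ⊆ (0, 1), let J(T) be the subring generated by the numbers 1/α and 1/(1 − α), α ∈ T. For a subring J, put

$$W(J)=\{\gamma\in(0,1):\ 1/\gamma\in J,\ 1/(1-\gamma)\in J\}.$$

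If 1 ∈ J, then γ ∈ W(J) exactly when γ/(1 − γ) is a unit of J.

**Definition 4.** The set T\* of weights *implied* by T consists of those γ for which T ⊆ S(f) implies γ ∈ S(f), whenever K = ℝⁿ, η(x, y) = x − y and Condition B holds.

In the following examples G(t) = t. The first two have K = ℝ and η(x, y) = x − y, and they extend to ℝⁿ as functions of the first coordinate.

**Example 1.** Every set W(J) is a weight set. Let f be the indicator function of A = J ∪ (1 + J). Then λ ∈ S(f) if and only if

$$u+\frac{w-u}{\lambda}\in A\quad\text{and}\quad u+\frac{w-u}{1-\lambda}\in A\qquad\text{for all }u,w\in A .$$

This holds for λ ∈ W(J), since w − u ∈ ℤ + J. Conversely, taking u = 0 and w = 1 shows that p = 1/λ and q = 1/(1 − λ) are each congruent to 0 or 1 modulo J. As p + q = pq, either p, q ∈ J or 1 ∈ J. In the latter case A = J, so again p, q ∈ J. Hence S(f) = W(J), and consequently

$$T^*\subseteq W(J(T))\quad\text{for every }T.\tag{2}$$

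Sets closed under extrapolation with a fixed parameter have been studied for other purposes; see [4] and, in the language of quandles, [5].

**Example 2.** The inclusion (2) can be strict. Let J = J({α}) and a = min{α, 1 − α}. Suppose that 1 ∉ J, γ ∈ W(J) and γ < a. Put

$$f(0)=1,\qquad f=\gamma\ \text{ on }1+J,\qquad f=0\ \text{ elsewhere}.$$

Let f(x) ≠ f(y) and z = αx + (1 − α)y. Inequality (1) with λ = α is clear if f(z) = 0. The case z = 0 cannot occur. Indeed, x and y would be nonzero with x/y, y/x ∈ 1 + J, which gives f(x) = f(y). Finally, let z ∈ 1 + J. One of x, y lies in ℤ + J, so x − y ∈ J. As f(x) ≠ f(y), one of x, y is 0, and the right side of (1) is at least a > γ.

Thus α ∈ S(f). However, x = 0 and y = 1/(1 − γ) give equality in (1) for λ = γ. Together with (2) and symmetry, this proves

$$\{\alpha\}^*\subseteq W(J)\cap[a,1-a]\qquad\text{if }1\notin J=J(\{\alpha\}).\tag{3}$$

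**Example 3.** On invex sets, weights bounded away from 0 do not suffice, even if they accumulate at 1. Let K = [−1, 1] ∪ [2, 3] and

$$\eta(x,y)=\begin{cases}1-y,& x\in[2,3],\ y\in[-1,1],\\ 2-y,& x\in[-1,1],\ y\in[2,3],\\ x-y,&\text{otherwise}.\end{cases}$$

For 0 < δ < 1/2, put f(0) = δ, f(3) = 1, and f = 0 elsewhere. Then K is invex, Condition C holds, and f(y + η(x, y)) ≤ f(x).

Suppose that f(x) ≠ f(y) and 0 < λ < 1. The point y + λη(x, y) is never 3, and it is 0 only when x = 3 and y = −λ/(1 − λ). In that case (1) reads δ < λ. So S(f) = (δ, 1).

## 3. Main results

**Theorem 1.** *If 1 ∈ J(T), then*

$$T^*=\{\gamma\in(0,1):\ \gamma/(1-\gamma)\text{ is a unit of }J(T)\}.$$

For algebraic α, let m(α) > 0 be the leading coefficient of its primitive minimal polynomial over ℤ. Put m(α) = 0 for transcendental α.

**Theorem 2.** *Let α ∈ (0, 1), a = min{α, 1 − α} and J = J({α}). Then* $1/2\in\{\alpha\}^*$ *if and only if m(α) ∈ {1, 2}, that is, if and only if α is a root of an integer polynomial with leading coefficient 2. Moreover,*

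$$\{\alpha\}^*=\begin{cases}W(J),&m(\alpha)=1,\\ W(J)\cap[a,1-a],&m(\alpha)=2,\\ \{\alpha,1-\alpha\},&m(\alpha)=0.\end{cases}$$

**Theorem 3.** *For a nonempty T ⊆ (0, 1), the following are equivalent.*

*(a) Whenever Conditions B and C hold and T ⊆ S(f), the function f is semistrictly G-preinvex on K.*

*(b) inf T = 0 and J(T) = ℝ.*

*The equivalence remains true if (a) also assumes that f(y + η(x, y)) ≤ f(x) for all x, y ∈ K.*

Theorem 1 gives a semistrict form of Kuhn's theorem. In the setting of Definition 4, suppose that 1 ∈ J(S(f)). By Lemma 1 below, this happens if S(f) contains an algebraic integer, or two rationals with coprime denominators. Then the numbers γ/(1 − γ), γ ∈ S(f), form the group of positive units of a subring of ℝ containing 1. By Example 1, every such group occurs.

For instance, with τ = (1 + √5)/2, the weight 1/τ implies exactly the weights τᵏ/(1 + τᵏ), k ∈ ℤ. Neither 1/3 nor 1/4 implies 1/2, but together they imply exactly those γ with γ/(1 − γ) = 2ⁱ3ʲ, i, j ∈ ℤ.

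Theorem 3 of [9] obtains all weights from one, assuming Condition C, continuity and f(y + η(x, y)) ≤ f(x). Our Theorem 3 shows that continuum many weights are needed once continuity is weakened to Condition B. For countable T, the counterexample of Example 1 is a two-valued Borel function.

It is not even enough that T generate ℝ as a field, although by [7] this is enough for ordinary convexity. To see this, extend a nontrivial valuation of ℚ(π), trivial on ℚ, to ℝ, and let O be its valuation ring. Then T = W(O) contains ℚ ∩ (0, 1) and generates ℝ as a field, but J(T) ⊆ O ≠ ℝ.

On the other hand, an analytic subring of ℝ either has Hausdorff dimension 0 or equals ℝ [3]. So every Borel set T of positive Hausdorff dimension with inf T = 0 satisfies (b).

## 4. Conclusions

Under Condition B, a single weight never suffices for semistrict G-preinvexity, and the sufficient sets of weights are described by the ring J(T). On ℝⁿ with η(x, y) = x − y, the same ring decides whether a given weight implies the midpoint inequality.

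Three questions remain open. We do not know whether Condition B can be removed from the positive statements. For m(α) ≥ 3, we have shown that 1/2 ∉ {α}\* and that (3) holds, but we have not determined {α}\*. Finally, the proofs of Theorems 1 and 2 use whole lines, and these two theorems are not claimed for bounded domains.

## Appendix. Proofs of theorems

For a weight α, put

$$p_\alpha=1/\alpha,\qquad t_\alpha=1-p_\alpha,\qquad \rho_{\alpha,w}(u)=u+p_\alpha(w-u)=t_\alpha u+p_\alpha w .$$

Thus v = ρ_{α,w}(u) means that w = αv + (1 − α)u. Note that $t_\alpha t_{1-\alpha}=1$ and $t_\alpha p_{1-\alpha}=-p_\alpha$.

For a symmetric set T, write J = J(T) and R = ℤ + J, and let Γ be the multiplicative group generated by the t_α, α ∈ T. The ring R is the additive span of Γ, and J is its ideal generated by the p_α.

**Lemma 1.** *If T = {α, 1 − α}, then J = p_αR and J ∩ ℤ = m(α)ℤ. If α is algebraic, every nonzero ideal of R has finite index.*

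**Proof.** With t = t_α, we have R = ℤ[t, t⁻¹] and J = (1 − t)R. Let 0 ≠ k ∈ J ∩ ℤ. Clearing negative powers in k = (1 − t)h(t), where h is a Laurent polynomial, gives H ∈ ℤ[X] with H(t) = 0 and H(1) = k. If d = deg H, then XᵈH(1 − 1/X) is an integer polynomial with leading coefficient k and root α. So α is algebraic, and m(α) divides k by Gauss's lemma. Conversely, dividing the minimal equation of α by its highest power of α gives m(α) ∈ J.

If α is algebraic, a nonzero ideal contains a positive integer k. Since R is torsion-free of finite rank, R/kR is finite. □

In Lemmas 2–6, T is finite and symmetric, a = min T < 1/2, and r = a/(1 − a) < 1. Then r is a unit of R, so every nonzero R-submodule of ℝ is dense. Let Λ be R or ℝ, and let I be an open interval. Let φ : I ∩ Λ → [0, ∞) be locally bounded on I and satisfy

$$\varphi(\alpha u+(1-\alpha)v)<\alpha\varphi(u)+(1-\alpha)\varphi(v)\qquad\text{if }\alpha\in T,\ \varphi(u)\ne\varphi(v),\tag{4}$$

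whenever the three points lie in I ∩ Λ. For such points, with v = ρ_{α,w}(u), it follows that

$$\varphi(v)\ge\min\{\varphi(u),\ \varphi(u)+p_\alpha(\varphi(w)-\varphi(u))\}.\tag{5}$$

In particular, φ(w) ≥ φ(u) implies φ(v) ≥ φ(u). Define

$$\psi(u)=\limsup_{v\to u,\ v\in\Lambda\setminus\{u\}}\varphi(v)\quad(u\in I),\qquad \psi_0=\inf\psi .$$

The function ψ is finite and upper semicontinuous. Call w ∈ I ∩ Λ a *spike* if φ(w) > ψ(w).

**Lemma 2.** *The function ψ is convex. If I = ℝ, then in addition:*

*(i) there is at most one spike, and if there is one, then ψ is constant;*

*(ii) φ(u) < ψ(u) implies φ(u) ≤ ψ₀.*

**Proof.** Let u, v ∈ I, α ∈ T and w = αu + (1 − α)v. We first show that

$$\psi(u)\ne\psi(v)\ \Longrightarrow\ \psi(w)\le\alpha\psi(u)+(1-\alpha)\psi(v),\tag{6}$$

and that the same bound holds for φ(w) if w ∈ Λ. By symmetry, assume ψ(u) > ψ(v). Take wₙ → w in Λ with φ(wₙ) → ψ(w), or take wₙ = w for the second assertion. Take uₙ → u in Λ with φ(uₙ) → ψ(u), such that vₙ = (wₙ − αuₙ)/(1 − α) ≠ v. This excludes only one choice of each uₙ. Then lim sup φ(vₙ) ≤ ψ(v), so (4) applies for large n, and the assertions follow in the limit.

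Next we show that

$$\limsup_{u\to u_0,\ u\ne u_0}\psi(u)\ge\psi(u_0)\qquad(u_0\in I).\tag{7}$$

Take distinct wₙ ≠ u₀ with wₙ → u₀ and φ(wₙ) → ψ(u₀). For a fixed large k, the distinct points $\rho_{1-a,w_k}(w_n)$ converge to $e_k=w_k+r(w_k-u_0)\ne u_0$. By (5),

$$\psi(e_k)\ge\psi(u_0)-|\varphi(w_k)-\psi(u_0)|/(1-a).$$

Letting k → ∞ gives (7).

Suppose that ψ is not convex. Then for some chord ℓ and some small δ > 0, the function ψ(u) − ℓ(u) + δu² has a local maximum at a point u₀. Hence, for some k ∈ ℝ and h₀ > 0,

$$\psi(u_0+h)\le\psi(u_0)+kh-\delta h^2\qquad(|h|\le h_0).$$

Since u₀ = a(u₀ + h) + (1 − a)(u₀ − rh), (6) forces ψ(u₀ + h) = ψ(u₀ − rh) for |h| ≤ h₀. Every sufficiently small h ≠ 0 equals (−r)ⁿh′ with n ≥ 0, r²h₀ ≤ |h′| ≤ h₀ and kh′ ≤ 0. Thus ψ(u₀ + h) ≤ ψ(u₀) − δr⁴h₀², contradicting (7). So ψ is convex, and hence continuous.

(i) Let w be a spike. The bound (6) for φ(w), together with continuity, gives ψ(w + h) = ψ(w − rh) for small h. By iteration, ψ is constant near w. Suppose that the largest radius δ of such a neighbourhood is finite. Then there are hₙ with |hₙ| → δ and ψ(w + hₙ) ≠ ψ(w) = ψ(w − rhₙ). The same bound now gives φ(w) ≤ ψ(w), which is false. So ψ is constant.

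Suppose that φ ≥ θ > ψ₀ at two distinct points. Label them u, w so that φ(u) ≤ φ(w). By (5), φ ≥ θ also on the pair w, w + r(w − u), whose length is r times that of the first pair. Repeating this step gives pairs converging to a point where ψ ≥ θ. This is impossible, since ψ is constant.

(ii) The set {w : φ(w) ≥ φ(u)} is dense near u, because ψ > φ(u) there. By (5), it is mapped into itself by w ↦ u + (w − u)/a. Hence it is dense in ℝ, and ψ ≥ φ(u) everywhere. □

Call a function on Λ *finely periodic* if it has arbitrarily small nonzero periods in Λ. The next lemma is an elementary argument of Fine–Wilf type.

**Lemma 3.** *Let V be a bounded open interval and H a function on V ∩ Λ. Suppose that there are arbitrarily small b > 0 in Λ such that H(u + b) = H(u) whenever u, u + b ∈ V ∩ Λ. Then H has a unique finely periodic extension to Λ. In particular, finely periodic functions that agree on an open interval are equal.*

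**Proof.** Fix one such b₀ < |V|/2 and extend H with period b₀. Let b < |V|/2 be another. Any u can be shifted by a multiple of b₀ so that u, u + b ∈ V. So b is also a period of the extension. Applying this to a small period of any other finely periodic extension proves uniqueness. □

For c ≥ 0, put φ_c(u) = φ(u) if φ(u) ≤ c, and φ_c(u) = ∞ otherwise. Call w ∈ Λ a *centre* of a function F on Λ if F∘ρ_{α,w} = F for all α ∈ T.

**Lemma 4.** *Let c ≥ 0 and let U be a component of {ψ > c}. There is a unique finely periodic F : Λ → [0, c] ∪ {∞} that agrees with φ_c on U ∩ Λ, except on a set of spikes with no accumulation point in U. Moreover:*

*(i) every w ∈ U ∩ Λ with φ(w) ≥ ψ(w) is a centre of F, and some centre w₀ has F(w₀) = ∞;*

*(ii) the periods of F form a nonzero R-module N, and w is a centre if and only if J(w − w₀) ⊆ N.*

**Proof.** Fix u₀ ∈ U, put M = ψ(u₀), and choose ε > 0 with

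$$ac+(1-a)(M+\varepsilon)<M-\varepsilon .$$

For an open interval U₀ ⊆ U containing u₀, let U₁ = U₀ ∖ {u₀} if u₀ is a spike, and U₁ = U₀ otherwise. Choose U₀ so small that ψ > M − ε on U₀ and φ < M + ε on U₁ ∩ Λ. The set D = {w ∈ U₀ ∩ Λ : φ(w) > M − ε} is dense in U₀. We have

$$\varphi_c(\rho_{\alpha,w}(u))=\varphi_c(u)\qquad\text{if }\alpha\in T,\ w\in D\text{ and }u,\rho_{\alpha,w}(u)\in U_1\cap\Lambda.\tag{8}$$

Otherwise the two values of φ would differ, and one of them would be at most c. Then (4) would give φ(w) < ac + (1 − a)(M + ε).

Let V be an open interval whose concentric triple lies in U₁. For w, w′ ∈ D ∩ V, the map $\rho_{1-a,w'}$ sends V into U₁, and

$$\rho_{a,w}(\rho_{1-a,w'}(u))=u+(w-w')/a .$$

By (8) and Lemma 3, the restriction of φ_c to V has a finely periodic extension. By uniqueness, these extensions coincide along each component of U₁. By (8) and uniqueness, every point of D in that component is a centre of the extension.

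Suppose that U₁ has two components, with extensions F₋ and F₊. Take w ∈ D just to the left of u₀. Then ρ = ρ_{a,w} maps an interval in the left component into the right component. Hence F₊∘ρ = F₋ = F₋∘ρ, and F₊ = F₋.

So in all cases one finely periodic function F agrees with φ_c on U₁ ∩ Λ, and by (8) all points of D are centres of F. Since U is connected, F does not depend on u₀. For the first part of (i), take u₀ = w, so that w ∈ D. For the second, take any w₀ ∈ D ∩ U₁.

Invariance under $\rho_{\alpha,w_0}$ gives t_αN = N, so N is an R-module. Finally, $\rho_{\alpha,w}$ and $\rho_{\alpha,w_0}$ differ by the constant p_α(w − w₀), which proves (ii). □

In Lemmas 5 and 6, let I = ℝ, Λ = R and 0 ≤ c < ψ₀. Let F and N be given by Lemma 4 with U = ℝ.

**Lemma 5.** *If J = R and c = 0, then {F = ∞} is a single coset of N.*

**Proof.** Translate so that w₀ = 0, and put L = {F = 0}. Then ΓL = L and L ∩ N = ∅. Suppose that R ≠ L ∪ N.

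Take a bounded open interval V without a spike, and let M be the supremum of φ on (V ∩ R) ∖ N. Since N is dense, 0 < M < ∞. Choose w ∈ (V ∩ R) ∖ N with φ(w) > (1 − a)M. Then w ∉ L.

We claim that v = ρ_{α,w}(u) lies in L ∪ N for all u ∈ L and α ∈ T. After adding a period to u, we may assume u, v ∈ V. If v ∉ L ∪ N, then 0 = φ(u) < φ(v) ≤ M, and (4) gives φ(w) < (1 − a)M. This proves the claim. Since ΓL = L, we obtain

$$L+\Sigma\subseteq L\cup N,\qquad\text{where }\Sigma=\bigcup_{\alpha\in T}\Gamma p_\alpha w.\tag{9}$$

The set Σ satisfies Σ = −Σ and generates the additive group Jw = Rw.

Consider the Cayley graph of H = (Rw + N)/N whose generators are the nonzero classes of elements of Σ. We show that it remains connected after deleting 0. Every remaining vertex can be joined to a generator without passing through 0, and two generators with nonzero sum are joined through their sum. This proves connectedness unless the generators are just ±σ for one element σ. In that case H is cyclic, and the assertion is clear if H is finite. If H ≅ ℤ, then each t_α acts on H as ±1, so each p_α acts as 0 or 2. This gives H = JH ⊆ 2H, which is impossible.

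If L met Rw + N, then (9) and connectedness would give w ∈ L. So L is disjoint from Rw + N, and (9) improves to L + Σ ⊆ L. Hence Σ ⊆ N and w ∈ N, a contradiction. □

**Lemma 6.** *Let T = {a, 1 − a} with m(a) = 2. For every centre w₀ of F,*

$$F(w_0+ju)\ge F(w_0+u)\qquad(u\in R,\ j\in1+J).\tag{10}$$

**Proof.** Write p = 1/a and t = 1 − p. By Lemma 1, J = pR has index 2 and R/N is finite.

First, every class modulo N contains a sum of distinct nonnegative powers of p. Indeed, t⁻¹ is congruent to a positive power of t, so the powers of p generate R/N additively. Choose k so that the sequence $(p^i)_{i\ge k}$ is periodic modulo N. Since J has index 2, every element of R has the form

$$\sum_{i<k}\varepsilon_ip^i+p^ku',\qquad \varepsilon_i\in\{0,1\},\ u'\in R.$$

The last term is congruent to a sum of powers pⁱ with i ≥ k. By periodicity, their exponents can be made distinct.

*Case (i): F(w₀ + u) = κ < ∞.* Translate so that w₀ = 0. If F(v) = κ and F(w) ≥ κ, then F(v + p(w − v)) ≥ κ. To see this, add periods to v and w so that all three points lie in an interval where F = φ_c, and apply (5).

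Use this for v = u and for v = tu, noting that F(tu) = F(u). It shows that the set {ξ ∈ R : F(u − pξu) ≥ κ} is closed under ξ ↦ pξ and ξ ↦ pξ + t. This set contains 0, and therefore contains t times every sum of distinct nonnegative powers of p. It is a union of cosets of N, so it equals R. This proves (10).

The argument of Case (i) applies to every function given by Lemma 4, whether or not c < ψ₀.

*Case (ii): F(w₀ + u) = ∞.* After adding a period to u, we may assume that w = w₀ + u is not a spike. Then c < φ(w) ≤ ψ(w). If φ(w) = ψ(w), then w is a centre, so Ju ⊆ N and (10) follows.

Otherwise, let F′ be given by Lemma 4 for c′ = φ(w) and the component of {ψ > c′} containing w. Let w′ be a centre of F′. By Lemma 3, F is obtained from F′ by replacing all values greater than c by ∞. So w′ is also a centre of F, and Case (i) for F′ gives F(w′ + j(w − w′)) = ∞. The point w′ + j(w − w′) differs from w₀ + ju by (1 − j)(w′ − w₀) ∈ N. □

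**Proof of Theorem 1.** By (2), it suffices to show that every γ ∈ W(J(T)) belongs to T\*. We may replace T by a finite symmetric subset of T ∪ (1 − T) whose ring J still contains 1, 1/γ and 1/(1 − γ). Then min T < 1/2, since J({1/2}) = 2ℤ.

Suppose that T ⊆ S(f) but that (1) fails for γ at a pair x, y. After exchanging x with y and γ with 1 − γ if necessary, assume f(x) > f(y). Put g = 1/γ. Then g − 1 is a unit of R, with inverse 1/(1 − γ) − 1. On Λ = R, define

$$\varphi(u)=g\,\frac{\max\{0,\ G(f(y+u\gamma(x-y)))-G(f(y))\}}{G(f(x))-G(f(y))}.$$

Taking the maximum with a constant preserves (4). So the lemmas apply with I = ℝ, and

$$\varphi(0)=0,\qquad\varphi(1)\ge1,\qquad\varphi(g)=g.\tag{11}$$

*Case (i): ψ₀ = 0.* This case does not use 1 ∈ J. If ψ vanished identically, both 1 and g would be spikes. So, by Lemma 2, ψ is not constant, there is no spike, and φ(u) ∈ {0, ψ(u)} for all u ∈ R.

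Apply Lemma 4 with c = 0 and the component U containing 1. Put P = {F = ∞}, so that 1 ∈ P. Every point of P is congruent modulo N to a point of U at which φ = ψ. Hence every point of P is a centre.

Since ψ is convex and ψ(1) > ψ₀, the interval U contains a ray along which ψ → ∞. Choose w ∈ P so far along this ray that φ(w) ≥ φ(g) and v = w + r(w − g) ∈ U. By (5), φ(v) > 0, so F(g) = F(v) = ∞. Thus 1 and g are both centres, and

$$g=(g-1)/(1-\gamma)\in J(g-1)\subseteq N .$$

It follows that F(0) = ∞. As φ(0) = 0, we have 0 ∉ U, so ψ(b) = 0 for some b ∈ [0, 1). Since ψ(g) = g, convexity gives

$$1\le\psi(1)\le\frac{(1-b)g}{g-b}\le1 .$$

Therefore b = 0 and ψ(u) = u on [0, g]. For a small nonzero d ∈ N, we then have φ(u) = u at the three points 1 + d, 1 and 1 − rd. This contradicts the strict inequality (4).

*Case (ii): ψ₀ > 0.* Take c = 0. By Lemma 5, P = {F = ∞} is a coset of the ideal N. It contains every non-spike at which φ > 0, and it does not contain 0.

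If there is a spike e, then it also lies in P. Indeed, take u ∈ P ∖ {e}. By Lemma 2, 0 < φ(u) < φ(e). By (5), φ is positive at the non-spike ρ_{α,e}(u), so this point lies in P for every α ∈ T. Thus J(e − u) ⊆ N, and J = R gives e ∈ P.

Now (11) gives 1, g ∈ P. The ideal N therefore contains the unit g − 1. So P = R, which contradicts 0 ∉ P. □

**Proof of Theorem 2.** By (2) and Lemma 1, 1/2 ∈ {α}\* requires 2 ∈ J, that is, m(α) ∈ {1, 2}. The converse follows from the displayed formulas for {α}\*, which we now prove.

For m(α) = 1, apply Theorem 1.

Let m(α) = 0. Then R = ℤ[t, t⁻¹], with t = t_α, is a Laurent polynomial ring, and its units in 1 + J are the powers of t. If γ ∈ W(J), then t_γ is a negative unit in 1 + J, so t_γ = tᵏ with k odd. The condition a ≤ γ ≤ 1 − a in (3) forces k = ±1, as required.

Let m(α) = 2. In view of (3), we must show that every γ ∈ W(J) ∩ [a, 1 − a] is implied by α. This is trivial for a = 1/2, so let a < 1/2 and T = {a, 1 − a}. As in the proof of Theorem 1, a counterexample yields a function φ satisfying (11). We now also have ag ≤ 1. Case (i) of that proof shows that ψ₀ > 0.

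Put p = 1/a. For 0 ≤ c < ψ₀, take F and N from Lemma 4 and consider the finite ring A = R/JN. Since J has index 2, every unit of A is represented by an element of 1 + J. Applying (10) to a unit and to its inverse gives

$$F(w_0+\varepsilon u)=F(w_0+u)\qquad\text{for every centre }w_0\text{ and every unit }\varepsilon\text{ of }A.\tag{12}$$

*Case (i): φ(1) ≥ ψ(1).* Take c = 0. Then 1 is a centre, and F(0) = 0. Put v = 1 − r(g − 1). Since −1, r and g − 1 are units, (12) gives F(g) = F(v) = 0. As φ(g) > 0, the point g is the unique spike, and so φ(v) = 0. But 1 = ag + (1 − a)v, so (4) gives φ(1) < ag ≤ 1, contradicting (11).

*Case (ii): φ(1) < ψ(1).* We first choose c < ψ₀ and a point x′ ∈ g + JN such that

$$0<\mu:=a\varphi(x')\le\min\{c,1\}.\tag{13}$$

If ag < ψ₀, take c = ag and x′ = g.

Otherwise ψ(1) > 1 ≥ ag ≥ ψ₀, so ψ is not constant and there is no spike. Take any c ∈ (aψ₀, ψ₀). By density, there is x′ ∈ g + JN with ψ(x′) < c/a. Since F(x′) = F(g) = ∞, we have c < φ(x′) < c/a, and (13) follows.

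Fix a centre w₀. Let ξ ∈ A be the class of g − w₀, and put

$$Y=\{u\in A:F(w_0+u)=0\},\qquad C=\{u\in A:F(w_0+u)<\mu\}.$$

By (12), both sets are invariant under multiplication by units. We have the rule

$$pw=u+v,\quad u\in(C\setminus Y)\cup\{\xi\},\quad v\in Y\quad\Longrightarrow\quad w\in C.\tag{14}$$

To prove it, choose a representative û of u with 0 < φ(w₀ + û) ≤ φ(x′). If u = ξ, take û = x′ − w₀; otherwise any û with w₀ + û not a spike will do. Choose a representative ŵ of w and put v̂ = r(pŵ − û), which represents rv ∈ Y. We may choose ŵ so that neither w₀ + ŵ nor w₀ + v̂ is a spike. Then φ(w₀ + v̂) = 0 and ŵ = aû + (1 − a)v̂. So (4) gives φ(w₀ + ŵ) < μ ≤ c, which proves (14).

We now prove, by induction on e ≥ 1, that

$$p^ew=\xi+v,\quad v\in Y\quad\Longrightarrow\quad w\in C.\tag{15}$$

The case e = 1 is contained in (14). Let e ≥ 2. There is a unit ε of A such that $\varepsilon'=1+\varepsilon p^{e-1}$ is also a unit. By the Chinese remainder theorem, it suffices to check this in each residue field. If p = 0 there, take ε = 1. Otherwise the field contains the three distinct elements 0, 1 and 1 − p, while only two values of ε are excluded.

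Put w₁ = pw + εv. Then $p^{e-1}w_1=\xi+\varepsilon'v$, so w₁ ∈ C by induction. If w₁ ∉ Y, apply (14) to pw = w₁ − εv. If w₁ ∈ Y, substitute $v=p^ew-\xi$ to get w₁ = ε′pw − εξ, that is,

$$p(\varepsilon^{-1}\varepsilon'w)=\xi+\varepsilon^{-1}w_1 .$$

By (14), ε⁻¹ε′w ∈ C, and hence w ∈ C. This proves (15).

Since R is a Noetherian domain and p is not a unit, $\bigcap_e p^eR=\{0\}$. Thus $g=p^ej$ with e ≥ 1 and j ∈ 1 + J. In A we have

$$p^e\,j(1-w_0)=\xi+(g-1)(-w_0).$$

The last term lies in Y, because F(0) = 0 and g − 1 is a unit. By (10) and (15),

$$F(1)\le F\big(w_0+j(1-w_0)\big)<\mu\le1 .$$

As 1 is not a spike, φ(1) = F(1) < 1. This contradicts (11). □

**Proof of Theorem 3.** If inf T > 0, then Example 3 with δ < inf T disproves (a). If J(T) ≠ ℝ, then J(T) omits some number greater than 1. Hence W(J(T)) ≠ (0, 1), and Example 1 disproves (a). Both examples satisfy f(y + η(x, y)) ≤ f(x).

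Now assume (b), and let f be as in (a). Fix x, y with f(x) ≠ f(y), and put z_u = y + uη(x, y). Condition C gives, as in [9],

$$\eta(x,z_v)=(1-v)\eta(x,y),\qquad\eta(z_u,z_v)=(u-v)\eta(x,y)\qquad(u,v\in[0,1)).$$

Indeed, for u ≤ v, apply the first identity of Condition C to $z_v=z_u+\frac{v-u}{1-u}\eta(x,z_u)$. Then apply it to $z_u=z_v+\eta(z_u,z_v)$ to obtain the reverse order.

Put h(u) = G(f(z_u)) for 0 ≤ u < 1 and h(1) = G(f(x)). Let

$$\varphi=\max\{0,\ h-\min\{h(0),h(1)\}\}.$$

Then φ is bounded, φ(0) ≠ φ(1), and (4) holds for α ∈ T, u ∈ [0, 1] and v ∈ [0, 1). It suffices to prove that

$$\varphi(\lambda)<\lambda\varphi(1)+(1-\lambda)\varphi(0)\qquad(0<\lambda<1).\tag{16}$$

On I = (0, 1), inequality (4) also holds for the weights 1 − α. So Lemmas 2–4 apply with Λ = ℝ to every finite symmetric subset of T ∪ (1 − T) that contains a weight below 1/2. The function ψ does not depend on this subset. By Lemma 3, neither does F, for given c and U.

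Suppose that φ(u) < ψ(u) for some u ∈ I. Take c = φ(u) and the component U containing u. The period group of F is nonzero and is stable under multiplication by J(T) = ℝ. So F is constant. This is impossible, since F takes both the values c and ∞. Hence φ ≥ ψ on I. As ψ is continuous, it follows that

$$\lim_{v\to w,\ v\ne w}\varphi(v)=\psi(w)\qquad(w\in I).$$

Given w ∈ I, choose u ∈ {0, 1} with φ(u) ≠ ψ(w). Apply (4) with v = (w − αu)/(1 − α), and let α → 0 in T. This gives φ(w) ≤ ψ(w). So φ = ψ on I, and φ is convex there.

Let e ∈ {0, 1}, and let l be the finite limit of ψ at e. If φ(e) < l, apply (4) with u = e and a fixed α ∈ T, and let v → e in I. This gives l ≤ αφ(e) + (1 − α)l < l. Thus φ(e) ≥ l, and φ is convex on [0, 1].

If (16) failed for some λ, then φ would be affine on [0, 1]. This contradicts (4) for u = 1 and v = 0. □
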